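# How Closely Does Compressive Nearest Neighbour Follow Its Dataspace Counterpart?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabán (2015) proved the same worst-case bound for the nearest neighbour rule (NN) before and after a random projection, and observed that the two rules also agree in experiments. We determine how far this can be strengthened to a comparison on each individual distribution. Consider a domain of radius $\rho$ whose normalised chords have metric entropy integral $\gamma$, an $L$-Lipschitz label posterior, and a Gaussian or Rademacher projection of dimension at least a constant multiple of $\gamma^2$. Let $\epsilon$ be the error of dataspace NN averaged over sample sizes up to $N$. For noisy labels, error means the posterior discrepancy between a query and its neighbour. We show that, with high probability, the error of compressive NN exceeds $\epsilon$ by a factor of at most
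$$\log(e+L\rho)\,\exp\big(O(\gamma\sqrt{\log(1/\epsilon)})\big).$$
For small $\epsilon$ and $L\rho\ge1/\epsilon$, we construct distributions on which a fixed power of this factor, capped at $1/\epsilon$, is lost with constant probability. Such distributions exist however large the projection dimension is. Both statements also hold with the two rules exchanged. Finally, an example with 1-sparse data shows that Chaudhuri–Dasgupta smoothness gives no uniform rate for compressive $K$-NN with odd $K\le N/16$, which answers a question of Kabán in the negative.

**Keywords:** Nearest Neighbours, Random projection, Lower bounds, Learning curves

## 1. Introduction

If nearest neighbour classification works well on some data, will it still work well after a random projection? Kabán (2015) showed that on a domain of small metric complexity the compressive and dataspace rules obey the same generalisation bound. Her simulations produced very similar learning curves, and she conjectured that conditions for learning from few examples and conditions for learning from compressed examples are "two sides of the same coin".

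Equal upper bounds leave the question open, since both rules may do much better than the bound on a given problem. The strongest improvement one could ask for would replace the bound for compressive NN by the *actual* error of dataspace NN on the same distribution. In this paper we find out how far that can be done.

It cannot be done up to a constant factor, or a factor polylogarithmic in $1/\epsilon$. We construct noise-free problems in $m$ dimensions on which dataspace NN makes at most three mistakes in expectation over an infinite stream of examples. With constant probability over the projection, compressive NN still has error $\exp(c\sqrt{m\log N})/N$ at a prescribed sample size $N\ge e^{Cm}$. A second loss, logarithmic in the Lipschitz constant, comes from the number of distance scales in the data. The examples depend on $N$ and on the projection dimension, and they exist for all large values of the latter.

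We then prove that these are the only two losses, up to the constant in the exponent. In particular, for a Lipschitz posterior and under Kabán's condition on the projection dimension, the two rules have the same polynomial rate of convergence on every distribution, as far as the rate $1/N$. No assumption is made on the marginal distribution within the domain.

## 2. Preliminaries and Tools

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. A set is *$r$-separated* if its distinct points are at distance at least $r$. By comparing volumes, an $r$-separated subset of a Euclidean ball of radius $tr$ in $\mathbb R^m$ has at most $(2t+1)^m$ points.

**Definition 1 (Chord complexity)** *For $\mathcal X\subset\mathbb R^d$ with at least two points, let $T=\{(a-b)/\|a-b\|: a\ne b\in\mathcal X\}$. Let $H(\alpha,T)$ be the logarithm of the largest size of an $\alpha$-separated subset of $T$, and put*
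$$\gamma=\gamma(T)=\int_0^1\sqrt{H(\alpha,T)}\,d\alpha .$$

Since $T$ contains an antipodal pair, $\gamma^2\ge\log2$. If $\mathcal X$ lies in an $m$-dimensional subspace, then $H(\alpha,T)\le m\log(3/\alpha)$, so $\gamma\le2\sqrt m$.

Throughout, $R$ is a $k\times d$ matrix whose entries are i.i.d. standard Gaussian, or i.i.d. Rademacher, divided by $\sqrt k$.

**Theorem 2 (Klartag & Mendelson, 2005, in the form of Kabán, 2015, Theorem 4)** *Let $\zeta,\delta\in(0,1)$ and $k\ge C\zeta^{-2}(\gamma^2+\log(2/\delta))$. With probability at least $1-\delta$,*
$$(1-\zeta)\|x-x'\|^2\le\|Rx-Rx'\|^2\le(1+\zeta)\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X .$$

For a distribution on $\mathcal X\times\{0,1\}$, write $\mu$ for the marginal and $\eta(x)=\Pr(y=1\mid x)$ for the posterior. Labels are *deterministic* if $\eta$ takes only the values 0 and 1.

**Definition 3 (Probabilistic Lipschitzness, after Urner, 2013)** *For $L>0$, let*
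$$\phi(1/L)=\Pr_{x\sim\mu}\Big[\Pr_{x'\sim\mu}\big[|\eta(x)-\eta(x')|>L\|x-x'\|\big]>0\Big].$$

This quantity is defined for every distribution, and it vanishes when $\eta$ is $L$-Lipschitz.

## 3. Comparing the generalisation of compressive and dataspace nearest neighbour classification

### 3.1. Nearest Neighbour

Let the query $x$ and the training inputs $x_1,x_2,\dots$ be i.i.d. from $\mu$. Let $\mathrm{nn}_n(x)$ be the nearest of $x_1,\dots,x_n$ to $x$, with ties going to the smallest index. Define
$$\tau(n)=\mathrm E\,|\eta(x)-\eta(\mathrm{nn}_n(x))|,\qquad \tau(0)=1,\qquad \bar\tau(N)=\frac1{N+1}\sum_{n=0}^N\tau(n).$$

The quantity $\tau(n)$ is the term $T_1$ of Kabán (2015). The expected error of NN is at most twice the Bayes error plus $\tau(n)$. With deterministic labels the expected error *equals* $\tau(n)$. In that case $(N+1)\bar\tau(N)$ is the expected number of mistakes made online on $N+1$ examples, counting the first as a mistake.

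Kulkarni & Posner (1995) bounded the error of NN through covering numbers. Chaudhuri & Dasgupta (2014) gave distribution-dependent bounds in terms of the probability masses of balls. Hatko (2015) studied consistency when the norm varies, and Pestov (2025) showed that a uniformly equivalent metric on the real line can destroy the universal consistency of $K$-NN. Dasgupta & So (2024) proved online consistency in doubling spaces under domination assumptions on the input process.

### 3.2. Compressive Nearest Neighbour

Define $\tau_R$ and $\bar\tau_R$ in the same way, with the neighbour chosen to minimise $\|Rx-Rx_i\|$. Expectations are over the data only, so these are random functions of $R$.

For Lipschitz $\eta$ and $k\gtrsim\gamma^2$, Kabán (2015) bounds both $\tau(N)$ and $\tau_R(N)$ by $O(N^{-1/(k+1)})$. Reeve & Brown (2017) showed that approximate and compressive $K$-NN attain the minimax rates for regular distributions on manifolds. Further upper bounds for compressed or transformed features are due to Zhang & Li (2023) and Rimanic et al. (2020). Indyk & Naor (2007) showed that random projections preserve approximate neighbours in doubling sets. Pestov (2013) proved consistency of an approximate $K$-NN rule, along with its instability in high dimension.

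We know of no earlier result that bounds one rule's learning curve by the other's for arbitrary marginals, or that determines the worst gap between them.

### 3.3. Main Result

We begin with the lower bound.

**Theorem 4** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $2\le m\le d$, $k\ge Cm$, $0<\epsilon\le\epsilon_0$ and $L\ge1/\epsilon$. Put $N=\lceil3/\epsilon\rceil$ and*
$$G=\min\Big\{\frac1\epsilon,\ \log L\cdot\exp\sqrt{m\log(1/\epsilon)}\Big\}.$$
*There is a distribution on a finite subset of the unit ball of an $m$-dimensional subspace of $\mathbb R^d$, with deterministic $L$-Lipschitz labels, such that $\epsilon/5\le\bar\tau(N)\le\epsilon$ and, with probability at least $1/3$ over $R$,*
$$\tau_R(N)\ge G^{c}\,\epsilon .$$

The next theorem shows that no example can do substantially worse.

**Theorem 5** *Let $\mathcal X\subset\mathbb R^d$ lie in a ball of radius $\rho$, let $\delta\in(0,1)$, and let $k\ge C(\gamma^2+\log(2/\delta))$. With probability at least $1-\delta$ over $R$, the following holds simultaneously for all distributions on $\mathcal X\times\{0,1\}$, all $N\ge1$ and all $L>0$. With $\epsilon=\bar\tau(N)$,*
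$$\tau_R(N)\le\phi(1/L)+\epsilon\,\log(e+L\rho)\,\exp\big(C\gamma\sqrt{\log(1/\epsilon)}\big).\tag{1}$$

Take $\rho=1$, $\gamma\le2\sqrt m$ and $L$-Lipschitz posteriors, with the parameters in the range of Theorem 4. Since $\tau_R\le1$, the two theorems show that the worst ratio $\tau_R(N)/\bar\tau(N)$ is $G^{\Theta(1)}$.

#### 3.3.1. The construction

We place two classes on opposite sides of a hyperplane, on nets that get finer as they approach it, as in a Whitney decomposition. Rapidly decreasing masses force the coarse nets to be sampled first, so NN learns each net from the previous one without a mistake. We then add many light points whose classification depends on the norm.

**Lemma 6** *Let $2\le m\le d$, $\ell\ge18$, $J\ge1$ and $k\ge Cm$ be integers. Put $B=J2^{\ell m}$ and let $N\ge2B^{3(\ell+2)}$. There are two distributions, each on a finite subset of the unit ball of an $m$-dimensional subspace, with deterministic $100^J2^\ell$-Lipschitz labels, for which respectively*

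*(a) $\sum_{n\ge0}\tau(n)\le3$ and, with probability at least $1/3$, $\tau_R(N)\ge Je^{\ell m/10}/(8N)$;*

*(b) $\tau(N)\ge Je^{\ell m/10}/(8N)$ and, with probability at least $1/3$, $\sum_{n\ge0}\tau_R(n)\le3$.*

**Proof.** We work in the span of $e_1,\dots,e_m$ and write points as $(p,t)\in\mathbb R^{m-1}\times\mathbb R$. We rescale into the unit ball at the end.

*The sites.* Let $U\subset\mathbb R^{m-1}$ be the closed unit ball centred at $2e_1$. Put $h_i=9(2/3)^i$ and $h=h_\ell<1/100$. Let $P_0=\{0\}$, and for $1\le i\le\ell$ let $P_i$ be a maximal $(h_i/3)$-separated subset of $U$. For each $i\ge0$, every point of $U$ is within $h_i/3$ of $P_i$. Let $P$ be a maximal $3h$-separated subset of $P_\ell$.

Put $\sigma_j=100^{j-1}$ for $1\le j\le J$. Fix a sign $\omega\in\{-1,1\}$ and a number $0<\theta\le1/1000$, to be chosen later. The sites come in generations:

- generation 0 consists of the two *roots* $(0,\pm1)$;
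- generation $i+1$, for $0\le i\le\ell$, consists of the points $\sigma_j(p,\pm h_i)$ with $p\in P_i$ and $1\le j\le J$;
- generation $\ell+2$ consists of the *test sites* $\sigma_j(p+he_1/30,\ \omega\theta h)$ with $p\in P$ and $1\le j\le J$.

Sites other than test sites are *scaffold sites*. They have label 1 if their last coordinate is positive, and label 0 otherwise. All test sites have label 1. The test site indexed by $(j,p)$ has two *partners*, $u_\pm=\sigma_j(p,\pm h)$.

We have $|P_i|\le(1+6/h_i)^{m-1}\le2^{\ell(m-1)}$. So there are at most $J(2\ell+5)2^{\ell(m-1)}\le B$ sites. Balls of radius $4h$ around $P$ cover $U$. Since $1.5^{\ell/2}\ge36$,
$$|P|\ge(4h)^{-(m-1)}=(1.5^\ell/36)^{m-1}\ge1.5^{\ell m/4}\ge e^{\ell m/10}.\tag{2}$$

*The geometry.* Let $Q$ be an inner product on $\mathbb R^m$ with
$$0.98\|v\|^2\le Q(v,v)\le1.02\|v\|^2\quad\text{for all }v.\tag{3}$$
The following three statements hold for distances measured by $Q$.

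(i) *A site of generation 1 is strictly nearer to the root with its own label than to any oppositely labelled site of generation 0 or 1.* All these sites lie on one line, where every norm orders distances in the same way.

(ii) *A scaffold site of generation at least 2 is strictly nearer to some earlier site with its own label than to any oppositely labelled scaffold site.* Let the site be $\sigma_j(p,\pm h_i)$. Choose $p'\in P_{i-1}$ with $\|p-p'\|\le h_{i-1}/3=h_i/2$. The squared Euclidean distance to $\sigma_j(p',\pm h_{i-1})$ is at most $\sigma_j^2h_i^2/2$. Oppositely labelled scaffold sites lie across the hyperplane $t=0$, at squared Euclidean distance more than $\sigma_j^2h_i^2$. Now apply (3).

(iii) *The two partners of a test site are strictly nearer to it than all other sites.* Measure Euclidean distances from the test site in units of $\sigma_jh$. The partners are at squared distance at most $1/900+(1+\theta)^2\le1.004$. For the other sites we have these bounds:

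- A site of generation $\ell+1$ with the same $j$ and a different $p$ is at squared distance at least $(1/3-1/30)^2+(1-\theta)^2\ge1.08$.
- A site of an earlier generation with the same $j$ is at distance at least $1.5-\theta$.
- Another test site with the same $j$ is at distance at least 3.
- Every remaining site has first coordinate 0, or first coordinate in $[\sigma_{j'},4\sigma_{j'}]$ for some $j'\ne j$. It is at distance at least $0.96/h$.

Since $1.02\cdot1.004<0.98\cdot1.08$, statement (iii) follows.

To see which partner of a test site $z$ is nearer, expand the squares:
$$Q(z-u_-,z-u_-)-Q(z-u_+,z-u_+)=4\sigma_j^2h^2\Big(\tfrac1{30}Q(e_1,e_m)+\omega\theta\,Q(e_m,e_m)\Big).\tag{4}$$
The sign of (4) is the same for all test sites. Call $Q$ *favourable* if it is positive, and *unfavourable* if it is negative.

*The masses.* Put $b=B^3$. Give each site of generation $g\ge1$ the mass $b^{\ell+2-g}/(2N)$, and divide the remaining mass equally between the roots. As $N\ge2b^{\ell+2}$, each root gets at least $3/8$. Thus every site is at least $b$ times as heavy as every site of a later generation.

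*A favourable $Q$ makes few mistakes.* In an infinite sample, a given site first appears before a given site of an earlier generation with probability at most $1/b$. So, except with probability $B^2/b=1/B$, all first appearances respect the order of the generations.

A mistake can occur only at the first appearance of a site. If the order is respected, then (i)–(iii) show that mistakes occur only at the two roots. Otherwise there are at most $B$ mistakes. The expected total is therefore at most 3.

*An unfavourable $Q$ has large error.* Fix a test site $z$. It is absent from a sample of size $N$ with probability at least $1/2$. Its partner $u_-$ is absent with probability at most $e^{-b/2}\le1/4$. Hence, with probability at least $1/4$, the site $z$ is absent and $u_-$ is present, and then $z$ is misclassified by (iii). Each test site has mass $1/(2N)$, so by (2) the expected error is at least $Je^{\ell m/10}/(8N)$.

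*The projection.* For the Euclidean inner product, (4) has sign $\omega$. Now take $Q(v,v')=\langle Rv,Rv'\rangle$. By Theorem 2 applied to the subspace, (3) holds with probability at least $0.95$ when $k\ge Cm$. We may also assume $k\ge100$.

The variable $Q(e_1,e_m)$ is symmetric. It vanishes with probability 0 in the Gaussian case, and with probability at most $k^{-1/2}$ in the Rademacher case. We can therefore choose $\theta$ so small that $\omega Q(e_1,e_m)<-31\theta$ with probability at least $0.4$. With probability at least $0.35$, both this inequality and (3) hold, and then (4) has sign $-\omega$. Taking $\omega=1$ gives (a), and taking $\omega=-1$ gives (b).

Finally, oppositely labelled sites are at Euclidean distance at least $h/2$, and all sites have norm at most $10\sigma_J$. After scaling by $1/(10\sigma_J)$, the Lipschitz constant is at most $20\sigma_J/h\le100^J2^\ell$. ∎

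**Proof [of Theorem 4].** Write $H=\log(1/\epsilon)$, and assume $H\ge10^4$. We apply Lemma 6(a) in a dimension $m'\le m$. Its condition on $N$ holds whenever
$$4\ell(\log J+\ell m')\le H.\tag{5}$$
The lemma gives $1/(N+1)\le\bar\tau(N)\le3/(N+1)$, which lies in the required range. Since $N\le4/\epsilon$, it also gives $\tau_R(N)\ge Je^{\ell m'/10}\epsilon/32$ with probability at least $1/3$. We consider two choices of parameters.

First take
$$J=1,\qquad m'=\min\{m,\lfloor H/1296\rfloor\},\qquad \ell=\big\lfloor\sqrt{H/(4m')}\big\rfloor .$$
Then $m'\ge2$, $\ell\ge18$, (5) holds, and $100\cdot2^\ell\le e^H\le L$. Moreover, $\ell m'\ge c\min\{H,\sqrt{mH}\}$.

Next take
$$m'=2,\qquad \ell=18,\qquad J=\big\lfloor\min\{e^{H/100},(\log L)/10\}\big\rfloor .$$
Again (5) holds, and $100^J2^{18}\le L$. Here $\log J\ge c\min\{H,\log\log L\}-C$.

Now $\log G$ is at most twice the larger of $\min\{H,\sqrt{mH}\}$ and $\min\{H,\log\log L\}$. The better of the two choices therefore gives $\log(\tau_R(N)/\epsilon)\ge c\log G-C$. As $\log G\ge\sqrt H$, the additive constant is absorbed once $\epsilon_0$ is small enough. ∎

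#### 3.3.2. The matching upper bound

We prove a more general statement, which covers every approximate nearest neighbour rule.

**Proposition 7** *Let $(\mathcal X,D)$ be a separable metric space of diameter at most $\Delta$. Suppose that, for some $m\ge2$ and all $r>0$ and $t\ge1$, every $r$-separated subset of a ball of radius $tr$ has at most $(3t)^m$ points. Define $\mathrm{nn}_n$, $\tau$ and $\phi$ using $D$, and put $\epsilon=\bar\tau(N)$. Let $\Lambda\ge2$, and let $\tilde x$ be any measurable choice from $x_1,\dots,x_N$ with $D(x,\tilde x)\le\Lambda D(x,\mathrm{nn}_N(x))$. Then, for every $L>0$,*
$$\mathrm E|\eta(x)-\eta(\tilde x)|\le\phi(1/L)+\epsilon\log(e+L\Delta)\exp\big(C\log\Lambda\cdot\sqrt{m\log(1/\epsilon)}\big).$$

The proof follows a disagreeing pair of points through smaller and smaller subsamples, until it meets a point that can be charged to the exact rule. Nested random samples are a familiar device in nearest neighbour search (Clarkson, 1999). The scale-by-scale packing count in Step 4 is of the kind used by Kulkarni & Posner (1995) and Dasgupta & So (2024).

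**Proof.** Put $H=\log(1/\epsilon)$. If $H\le m$, the right-hand side is at least 1, so assume $H>m$. Set
$$A=(N+1)\epsilon\ge1,\qquad \ell=\lceil\sqrt{H/m}\,\rceil,\qquad b=e^{H/\ell},\qquad t_i=(N+1)b^{-i}.$$
Then $\ell\le2\sqrt{H/m}$, $e\le b\le e^{\sqrt{mH}}$, $t_\ell=A$ and $N\ge7$.

*Step 1: choosing the subsamples.* For $1\le i\le\ell$, the interval $[t_i/2,t_i]$ contains at least $t_i/4$ integers, all in $[1,N-1]$. Since $\sum_{n=0}^N\tau(n)=A$, one of these integers, $n_i$, satisfies
$$\tau(n_i)+\tau(n_i+1)\le8A/t_i.\tag{6}$$
Put $n_0=N+1$ and $I_i=\{1,\dots,n_i\}$. These sets are nested. We work with the $N+1$ points $x_1,\dots,x_{N+1}$. For $0\le i<\ell$ and $j\in I_i\setminus I_{i+1}$, let $\pi_i(j)$ index the nearest neighbour of $x_j$ among the points indexed by $I_{i+1}$. For $j\in I_{i+1}$, put $\pi_i(j)=j$.

*Step 2: few points are exposed.* For $s\in[0,1]$, give each point $x$ the colour $\mathbf 1(\eta(x)>s)$. Let $\tau_s(n)$ be the probability that $x$ and $\mathrm{nn}_n(x)$ have different colours. Then $\int_0^1\tau_s(n)\,ds=\tau(n)$ for $n\ge1$.

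Call $j\in I_i\setminus I_{i+1}$ *exposed at level $i$* if at least one of the following holds:

- (E1) $x_j$ and $x_{\pi_i(j)}$ have different colours;
- (E2) for some $j'\in I_i$, the point $x_{j'}$ has a different colour from $x_j$, and $D(x_j,x_{j'})<D(x_j,x_{\pi_i(j)})$.

Write $a=n_{i+1}$. Event (E1) has probability $\tau_s(a)$. In (E2), necessarily $j'\notin I_{i+1}\cup\{j\}$.

Among $a+1$ i.i.d. points, consider the events that a specified one is strictly nearest to an independent query and has a different colour from it. These $a+1$ events are disjoint and equiprobable, and their union has probability at most $\tau_s(a+1)$. So each $j'$ contributes at most $\tau_s(a+1)/(a+1)$ to the probability of (E2). It follows that
$$\Pr(j\text{ is exposed at level }i)\le\frac{n_i}{a}\big(\tau_s(a)+\tau_s(a+1)\big).$$

Let $Z_s$ consist of $I_\ell$ and all exposed indices. By (6),
$$\int_0^1\mathrm E|Z_s|\,ds\le A+\sum_{i=0}^{\ell-1}\frac{n_i^2}{n_{i+1}}\cdot\frac{8A}{t_{i+1}}\le17\,\ell b^2A.\tag{7}$$

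*Step 3: every disagreeing pair is near $Z_s$.* We claim that if $x_u$ and $x_v$ have different colours and $r=D(x_u,x_v)$, then
$$D(x_u,x_z)\le3^\ell r\quad\text{for some }z\in Z_s.\tag{8}$$
Start from $u_0=u$ and $v_0=v$. Suppose that $i<\ell$ and that $u_i,v_i\in I_i$ index points of different colours, with
$$D(x_{u_i},x_{v_i})\le3^ir,\qquad D(x_u,x_{u_i})\le(3^i-1)r/2 .$$
Both points are within $3^\ell r$ of $x_u$. If either is exposed at level $i$, then (8) holds.

Otherwise put $u_{i+1}=\pi_i(u_i)$ and $v_{i+1}=\pi_i(v_i)$. Since (E1) fails, both colours are preserved. Since (E2) fails, each point moves by at most $D(x_{u_i},x_{v_i})$. The two displayed inequalities therefore hold for $i+1$. If we reach $i=\ell$, we take $z=u_\ell\in I_\ell$. This proves (8).

*Step 4: each point of $Z_s$ is charged few times.* Let $r_u$ be the distance from $x_u$ to the nearest of the other $N$ points, and put
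$$W_u=\max\{|\eta(x_u)-\eta(x_v)|:\ v\ne u,\ D(x_u,x_v)\le\Lambda r_u\}.$$
By exchangeability,
$$\mathrm E|\eta(x)-\eta(\tilde x)|\le\frac1{N+1}\sum_{u=1}^{N+1}\mathrm EW_u .$$
Put $r_*=\epsilon/(\Lambda L)$. Definition 3 gives $\mathrm E[W_u\mathbf 1(r_u\le r_*)]\le\phi(1/L)+\epsilon$.

The values $r_u>r_*$ fall into at most $J=1+\log_2\max\{1,\Delta/r_*\}$ dyadic intervals $(r,2r]$. Fix one such interval and an index $z$. The points $x_u$ with $r_u\in(r,2r]$ and $D(x_u,x_z)\le3^\ell\Lambda r_u$ are $r$-separated, and they lie in a ball of radius $2\cdot3^\ell\Lambda r$. There are at most $(6\Lambda3^\ell)^m$ of them.

The number $W_u$ is the Lebesgue measure of the set of thresholds $s$ that give different colours to $x_u$ and its maximising $x_v$. Hence (8) yields
$$\sum_{u:\,r_u>r_*}W_u\le J(6\Lambda3^\ell)^m\int_0^1|Z_s|\,ds .$$
Combining this with (7), we obtain
$$\mathrm E|\eta(x)-\eta(\tilde x)|\le\phi(1/L)+\epsilon\big(1+17\,\ell b^2J(6\Lambda3^\ell)^m\big).$$
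Finally, $m\le\sqrt{mH}$, $\ell m\le2\sqrt{mH}$, $\log b\le\sqrt{mH}$, and $J\le CH\log\Lambda\cdot\log(e+L\Delta)$. Together with $H\le e^{\sqrt H}$, these give the stated bound. ∎

The proof shows where the square root comes from. Each of the $\ell$ levels costs a factor $3^m$, and thinning the sample by $b=e^{H/\ell}$ at a time costs $b^2$. The two costs balance at $\ell\approx\sqrt{H/m}$, which is also the depth of the construction in Theorem 4.

**Proof [of Theorem 5].** Apply Theorem 2 with $\zeta=3/5$. With probability at least $1-\delta$, the metric $D_R(x,x')=\|Rx-Rx'\|/\sqrt{0.4}$ satisfies
$$\|x-x'\|\le D_R(x,x')\le2\|x-x'\|\qquad\text{on }\mathcal X.\tag{9}$$
This event does not involve the distribution.

The same theorem with $\delta=1/2$ shows that some linear map into $\mathbb R^{k_0}$, with $k_0\le C\gamma^2$, also satisfies (9). Thus an $r$-separated subset of a ball of radius $tr$ has at most $(4t+1)^{k_0}$ points in the Euclidean metric on $\mathcal X$. By (9), it has at most $(8t+1)^{k_0}\le(3t)^{2k_0}$ points in the metric $D_R$. Both metrics therefore satisfy the hypotheses of Proposition 7, with $m=2k_0$ and $\Delta=4\rho$.

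By (9), the compressive neighbour is a 2-approximate Euclidean neighbour. Proposition 7 with $\Lambda=2$ gives (1), with $4\rho$ in place of $\rho$. If $\log(1/\epsilon)\le\gamma^2$, then (1) is trivial. Otherwise the change from $4\rho$ to $\rho$ is absorbed by increasing $C$. ∎

### 3.4. Implication for dataspace Nearest Neighbour

The dataspace neighbour is never farther from the query than the compressive one. One might therefore expect the dataspace rule to be essentially never worse. In fact the comparison is symmetric.

**Theorem 8** *Under their respective hypotheses, Theorems 4 and 5 also hold with $\tau$ and $\tau_R$, and their averages, exchanged. In the exchanged Theorem 4, the bounds on $\bar\tau_R(N)$ hold with probability at least $1/3$. The exchanged Theorem 5 holds on the same event as the original.*

**Proof.** For the lower bound, use Lemma 6(b) in the proof of Theorem 4. For the upper bound, (9) shows that the Euclidean neighbour is a 2-approximate neighbour for $D_R$. It also shows that $\phi$ can only decrease when computed with $D_R$. Apply Proposition 7 to $D_R$. ∎

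**Corollary 9** *On the event of Theorem 5, every distribution with $\phi(1/L)=O(L^{-\kappa})$ for some $\kappa>0$ satisfies*
$$\min\Big\{1,\ \liminf_{N\to\infty}\frac{-\log\tau_R(N)}{\log N}\Big\}=\min\Big\{1,\ \liminf_{N\to\infty}\frac{-\log\tau(N)}{\log N}\Big\}.$$

**Proof.** Suppose $\tau(N)=O(N^{-a})$ with $0<a<1$. Then $1/(N+1)\le\bar\tau(N)=O(N^{-a})$. Taking $L=N^{1/\kappa}$ in (1) gives $\tau_R(N)\le N^{-a+o(1)}$. Theorem 8 gives the converse. ∎

**Discussion** The average in Theorem 5 cannot be replaced by $\tau(N)$. Keep only the roots $(0,\pm1)$ and one test site $(e_1/30,\theta)$. Give the test site mass $1/(2N)$, and divide the rest equally between the roots. Then $\tau(N)\le2(3/4)^N$. The computation in (4) shows that, for large $N$ and $k$, we have $\tau_R(N)\ge c/N$ with probability at least $1/3$.

The test sites in our examples are almost equidistant from their two partners, with a tolerance that depends on $k$. Their distance from the other class, however, is at least $1/L$. So the examples satisfy the Lipschitz assumption of Kabán (2015), and they are consistent with her bounds.

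## 4. Illustration on sparse data

Kabán (2015, Section 3.1) asks whether her results can be obtained under the assumptions of Chaudhuri & Dasgupta (2014). These authors call $\eta$ *$(\alpha,M)$-smooth* if
$$|\eta(x)-\eta(x')|\le M\,\mu\big(B^\circ(x,\|x-x'\|)\big)^\alpha\quad\text{for all }x,x'\in\mathcal X,$$
where $B^\circ$ denotes an open ball. This condition gives dataspace $K$-NN a rate that is uniform over the class.

The condition does not limit the number of distance scales, and Theorem 4 suggests that this matters. We confirm it on 1-sparse vectors in a plane, which is the geometry of Kabán's Figure 1(b). Here $\gamma<3$. Geometrically spaced points are a standard source of hard *sequences* for NN (see Dasgupta & So, 2024). Below they are sampled i.i.d., and only the projected rule fails.

**Theorem 10** *Let $d\ge2$, $k\ge1$, $N\ge256$ and $\delta>0$. There is a distribution with deterministic labels on finitely many points $te_i$, with $i\in\{1,2\}$ and $|t|\le1$, such that:*

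*(a) $\eta$ is $(\alpha,8^\alpha)$-smooth for every $\alpha>0$. Dataspace $K$-NN with $n$ examples has expected error at most $e^{-n/64}$ whenever $1\le K\le n/16$.*

*(b) With probability at least $\Pr(\langle Re_1,Re_2\rangle\ne0)-\delta$ over $R$, compressive $K$-NN with $N$ examples has expected error at least $1/10$ for every odd $K\le N/16$.*

The probability in (b) is at least $1-\delta$ for Gaussian $R$, and at least $1-k^{-1/2}-\delta$ for Rademacher $R$.

**Proof.** Let $V=\{\pm e_1,\pm e_2\}$ and $J=20(N+1)^2$. Let $q\in(0,1/2)$, to be chosen below. For each $v\in V$, put a *heavy* atom of mass $1/8$ at $q^Jv$, and *light* atoms of mass $1/(8J)$ at $q^jv$ for $0\le j<J$. Points on the first axis have label 1, and points on the second have label 0.

(a) An atom $x=rv$ is at distance less than $r$ from the heavy atom $q^Jv$, and at distance more than $r$ from every oppositely labelled atom. This proves smoothness. It also shows that $K$-NN is correct at $x$ whenever that heavy atom is sampled at least $K$ times. By the Chernoff bound, $\Pr(\mathrm{Bin}(n,1/8)<n/16)\le e^{-n/64}$.

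(b) Put
$$Q(v,v')=\frac{\langle Rv,Rv'\rangle}{\max\{\|Re_1\|^2,\|Re_2\|^2\}},\qquad\beta=\min_{v,v'\in V}|Q(v,v')|,$$
with $\beta=0$ if the denominator vanishes. Then $\beta>0$ exactly when $\langle Re_1,Re_2\rangle\ne0$. Choose $q$ so that $\Pr(0<\beta\le2q)\le\delta$, and fix an $R$ with $\beta>2q$. All the values $|Q(v,v')|$ lie in $[\beta,1]$.

For a query $x=rv$, the compressive rule ranks the sample points $r'v'$ by
$$F=r'^2Q(v',v')-2rr'Q(v,v').$$
If $Q(v,v')<0$ or $r'\ge r/q$, then $F>0$. Call a sample point *eligible* if $Q(v,v')>0$ and $r'\le qr$. For an eligible point,
$$-2rr'\le F<-\beta rr'.$$
Since $2q<\beta$, an eligible point of larger radius is strictly nearer than one of smaller radius, whichever axes they lie on.

Let $E$ be the event that $x$ is light, that no two light points among the query and the sample have the same radius, and that at least $N/16$ light sample points are eligible. On $E$, the $K$ compressive neighbours are the $K$ eligible points of largest radius.

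Condition on $x$, on all the radii, and on the sign of $Q(v,v')$ for each sample point. This determines $E$ and, on $E$, which points are selected. Exactly two directions in $V$ have positive sign, one on each axis. The selected labels are therefore independent fair bits, and their majority is wrong with probability $1/2$.

It remains to bound $\Pr(E)$. The query has $j<J/2$ with probability $1/4$. Given such a query, each sample point is light, has $j\ge J/2$ and has positive sign with probability $1/8$. A repeated light radius occurs with probability at most $(N+1)^2/(8J)<0.01$. Hence
$$\Pr(E)\ge\tfrac14(1-e^{-N/64})-0.01>\tfrac15,$$
which proves (b). ∎

The distribution depends on $N$ and $k$. Theorem 10 therefore rules out a rate that is uniform over the smoothness class, for every choice of projection dimension. It does not assert inconsistency on a fixed distribution.

## 5. Conclusions

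We have determined, up to the constant in the exponent, how far the common bound of Kabán (2015) can be turned into a comparison of the two learning curves. Assume her Lipschitz and projection-dimension conditions, and let $\epsilon$ be the averaged error of either rule. The other rule's error is then at most $\epsilon\log(e+L\rho)\exp(O(\gamma\sqrt{\log(1/\epsilon)}))$. For small $\epsilon$ and $L\rho\ge1/\epsilon$, a fixed power of this loss, capped at $1/\epsilon$, can occur in either direction.

For NN under these conditions, the "same coin" conjecture thus holds distribution by distribution for polynomial rates up to $1/N$, but fails as a comparison up to constant factors. Under Chaudhuri–Dasgupta smoothness alone, no uniform rate survives the projection. We leave open the best constant in the exponent, and the size of the gap for marginals with densities bounded above and below.
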